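\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\eps{\epsilon}
\newcommand\veps{\varepsilon}
\newcommand\tr{\operatorname{tr}}
\newcommand\cH{\mathcal{H}}
\newcommand\bA{\mathbf{A}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\lmax{\lambda_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Analysis of shallow random rotations as substitutes for Haar rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times m$ orthogonal matrix with entries of size $o(1/\log m)$, placed
between two random signed permutations, can replace a Haar rotation in any
fixed polynomial matrix expression. Whatever the other bounded matrices in the
expression are, its spectral norm changes by $o(1)$. Sketched matrix
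multiplication is one such expression. The rotation can be applied with
$O(m\log\log m)$ operations, and circuits of plane rotations with this property
exist if and only if their depth is $2\log_2\ln m+\omega(1)$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{d_A\times m}$ and $B\in\R^{d_B\times m}$ have stable ranks
$k_A:=\tr(AA^\t)/\|A\|^2$ and $k_B:=\tr(BB^\t)/\|B\|^2$ at most $k$, where
$\|\cdot\|$ is the spectral norm. Draw a random orthogonal matrix
$\Theta\in\R^{m\times m}$, let $S$ be $\sqrt{m/n}$ times its first $n$ columns,
and estimate $AB^\t$ by $(AS)(BS)^\t$. A Haar (uniformly distributed) rotation
gives error $\veps\|A\|\|B\|$ with $n=O(k/\veps^2)$, but it is slow to apply.
The randomized Hadamard scheme of~\cite{Sar06} takes $O(m\log m)$ operations
per row, and~\cite{HKZ12} showed that it reaches the same error with
$n=O((k+\log m)\log(k)/\veps^2)$.

The error $A(SS^\t-I)B^\t$ is a polynomial in $\Theta$, $\Theta^\t$ and some
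fixed matrices. So is the error of a longer product $A_1SS^\t A_2SS^\t A_3$
that reuses the sketch. The regularized Nystr\"om residual
$A-AS(S^\t AS+\gamma I)^{-1}S^\t A$, for $A\succeq0$, is a uniform limit of such
polynomials. Fast rotations are usually analyzed separately for each of these
expressions, and only up to constants or logarithms. We ask how cheap a rotation
can be if it must match a Haar rotation on all of them, for every input.

Consider the following rotation. Fix an orthogonal matrix $F$, draw independent
uniformly random signed permutation matrices $P$ and $P'$, and set
\[ \Theta:=PFP'^\t,\qquad \mu:=\max_{i,j}|F_{ij}| . \]
When $F$ is a normalized Hadamard matrix, this is the scheme of~\cite{HKZ12}
with an initial shuffle of the columns and sampling without replacement.
Theorem~\ref{thm:main} shows that if $\mu\ln m\to0$, then for every
noncommutative polynomial $f$ and every sequence of tuples $\bA$ of
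deterministic matrices of norm at most one,
\begin{equation}\label{eq:haar}
\|f(\Theta,\bA)\|-\|f(O,\bA)\|\longrightarrow0\quad\text{in probability},
\end{equation}
where $O$ is a Haar rotation. The matrices $\bA$ need not be incoherent or have
a limiting spectrum.

The hypothesis allows $F$ to be block diagonal, with normalized Walsh--Hadamard
blocks of any size $L\gg\ln^2m$. Then $\Theta$ is applied with $O(m\log L)$
operations, which can be $O(m\log\log m)$. Theorem~\ref{thm:depth} shows that
this construction attains the exact threshold for the depth of a circuit of
plane rotations, and that its number of plane rotations is optimal within a
factor $2+o(1)$. Theorem~\ref{thm:amm} gives an explicit bound for matrix
multiplication. When $m/k$ is polylogarithmic in $m$, it yields
$n=O(k/\veps^2)$ at a total cost of
\[ O\bigl(d_Ad_Bn+(d_A+d_B)\,m\log\log m\bigr). \]

The factor $\log k$ in~\cite{HKZ12} is needed for the Walsh--Hadamard scheme
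without the shuffle~\cite{Tro11}. Matrix multiplication was reduced to moment
bounds for subspace embeddings in~\cite{CNW16}. Embeddings with
$n=O(k/\veps^2)$ were recently obtained from two Hadamard
rounds~\cite{Yan26} and from sparse matrices~\cite{Hei26}, at costs
$O(m\log m)$ and $O(m\log(k)/\veps)$ per vector; see also~\cite{Chi26} on
randomly permuted products. These results bound one expression up to a
constant factor. Our saving in cost concerns $m=k^{1+o(1)}$: for
$m\ge k^{1+\Omega(1)}$ and fixed $\veps$, a sparse sketch~\cite{NN13} followed
by a fast transform already runs in linear time.

In the language of random matrix theory, \eqref{eq:haar} says that $\Theta$
inherits the strong asymptotic freeness of Haar matrices from deterministic
ones~\cite{CM14}. The closest earlier result is that of Anderson and
Farrell~\cite{AF14}, which was applied to sketching in~\cite{DL19}. They proved
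the analogue of~\eqref{eq:haar} for normalized traces, for Hadamard matrices
randomized by signed permutations. Normalized traces do not detect outlying
eigenvalues, and to our knowledge~\eqref{eq:haar} is new even for a full
Hadamard matrix. The spectral edge of a product of two projections is studied
in~\cite{Kun23}. Strong freeness is known for non-orthogonal matrices with
polylogarithmically many entries per row~\cite{BvH24}. It is also known for
random permutations among themselves~\cite{BC19}, but these are not free from
diagonal matrices.

Several tools below come from earlier work. Bounding moments through an operator
norm on functions of low degree is the method of~\cite{Hei26}. The relations in
Lemma~\ref{lem:proj} imitate those of the projections onto words with a given
first letter in a free product~\cite{Avi82}. The recursion~\eqref{eq:rec} is a
Schur complement recursion of the kind behind Lehner's formula~\cite{Leh99},
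and Lemma~\ref{lem:lin} is a form of the linearization
in~\cite{Pis96,BC23}. The lower bounds use random coordinate subspaces as
in~\cite{NN14} and the matrix entropy of~\cite{Ail13}. The main new step is the
construction of the projections in Lemma~\ref{lem:proj}.

\section{Analysis}

We allow $r$ independent rotations. The indices $\alpha,\beta$ range over
$\{\pm1,\dotsc,\pm r\}$, and the $P_\alpha$ are independent uniformly random
$m\times m$ signed permutation matrices. Let $F_1,\dotsc,F_r$ be orthogonal
matrices with entries at most $\mu$ in absolute value, so $\mu\ge m^{-1/2}$.
For $\alpha>0$, put $\Theta_\alpha:=P_\alpha F_\alpha P_{-\alpha}^\t$ and
$\Theta_{-\alpha}:=\Theta_\alpha^\t$. We write $f(\Theta,\bA)$ for a
noncommutative polynomial, with complex coefficients, in the $\Theta_\alpha$,
the members of $\bA$ and their transposes.

\begin{theorem}\label{thm:main}
Fix $f$. For every $m$ and every tuple $\bA$ of real $m\times m$ matrices of
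norm at most one, there is a number $\nu_f(\bA)$, not depending on the
$F_\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1/2)$ and $t:=\ln(m/\delta)$. With probability at
least $1-\delta$,
\[ \|f(\Theta,\bA)\|\le\nu_f(\bA)+C_f\bigl((\mu t)^{1/3}+(t^3/m)^{1/7}\bigr), \]
where $C_f$ depends only on $f$.
\item[(b)] For all $\eta,\delta>0$ there is $\mu_0=\mu_0(f,\eta,\delta)>0$ such
that, if $\mu\le\mu_0$, then $\|f(\Theta,\bA)\|\ge\nu_f(\bA)-\eta$ with
probability at least $1-\delta$.
\end{enumerate}
If $m\to\infty$ and $\mu\ln m\to0$, then~\eqref{eq:haar} holds, with $O$ a
tuple of independent Haar rotations.
\end{theorem}

Call a sequence of random orthogonal matrices \emph{Haar-like} if it
satisfies~\eqref{eq:haar} for all $f$ and all sequences $\bA$. A \emph{layer}
is an orthogonal matrix with at most two nonzero entries in each row and column.
A \emph{gate} is an orthogonal matrix that acts on only two coordinates. Signed
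permutations are not charged when gates are counted.

\begin{theorem}\label{thm:depth}
Let $m$ run through the powers of two.
\begin{enumerate}
\item[(a)] A Haar-like sequence whose realizations are products of $D_m$ layers
exists if and only if $D_m-2\log_2\ln m\to\infty$.
\item[(b)] There is a Haar-like sequence that uses $(1+o(1))\,m\log_2\ln m$
gates. Every Haar-like sequence has realizations that need
$(1/2-o(1))\,m\log_2\ln m$ gates.
\end{enumerate}
\end{theorem}

For $p>0$, define
\[ \eps_p:=\mu p+p^{3/2}/\sqrt m . \]

\begin{theorem}\label{thm:amm}
There is an absolute constant $c>0$ with the following property. Let
$k_A,k_B\le n\le m$, let $\eta,\delta\in(0,1/2)$ and $t:=\ln(m/\delta)$, and let
$S$ be $\sqrt{m/n}$ times the first $n$ columns of $\Theta_1$. If
$\eps_t\le c\eta^4n/m$, then with probability at least $1-\delta$,
\[
\|ASS^\t B^\t-AB^\t\|\le\|A\|\|B\|
\biggl(\sqrt{\frac{k_A}n}+\sqrt{\frac{k_B}n}+\frac{\sqrt{k_Ak_B}}n+\eta\biggr).
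\]
\end{theorem}

The proofs treat a random matrix as a multiplication operator on vector-valued
functions of the permutations. Lemma~\ref{lem:mom} reduces tail bounds to
estimates on functions of low degree. Lemma~\ref{lem:proj} supplies projections
that contain all we need to know about $\Theta$. From these,
Lemmas~\ref{lem:upper} and~\ref{lem:lower} locate the largest eigenvalue of an
expression that is linear in $\Theta$. Lemma~\ref{lem:lin} reduces a general
polynomial to that case.

For vector-valued functions $\phi,\psi$ of $(P_\alpha)$, let
$\ip\phi\psi:=\E[\phi^*\psi]$ and $\|\psi\|^2:=\ip\psi\psi$. Let $\cH_p$ be the
space of those functions whose coordinates are polynomials of total degree at
most $p$ in the entries of the $P_\alpha$.

\begin{lemma}\label{lem:mom}
Let $p\ge1$ be an integer, and let $X$ be a random Hermitian $d\times d$ matrix
whose entries have degree at most $4$. If $|\ip\psi{X\psi}|\le\Lambda\|\psi\|^2$
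for all $\psi\in\cH_{4p}$, then $\|X\|\le(d/\delta)^{1/(2p)}\Lambda$ with
probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The compression of $X$ to $\cH_{4p}$ has norm at most $\Lambda$. For a
coordinate vector $e_i$, the functions $e_i,Xe_i,\dotsc,X^pe_i$ all lie in
$\cH_{4p}$. Hence $\E\tr(X^{2p})=\sum_i\|X^pe_i\|^2\le d\Lambda^{2p}$. Now use
Markov's inequality.
\end{proof}

Let $M_R$ denote the complex $R\times R$ matrices. For $a\in M_R\otimes M_m$,
let $\tau(a):=(\mathrm{id}\otimes\frac1m\tr)(a)\in M_R$. We omit tensor factors
equal to the identity. Thus elements of $M_R$ commute with $\Theta_\alpha$ and
with the operators $Q_\alpha$ below.

\begin{lemma}\label{lem:proj}
There are orthogonal projections $Q_\alpha$ on the space of $\C^m$-valued
functions such that $Q_\alpha\cH_p\subseteq\cH_{p+2}$ and
\begin{equation}\label{eq:swap}
\Theta_\alpha(1-Q_{-\alpha})=Q_\alpha\Theta_\alpha .
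\end{equation}
Moreover, for all $p\ge1$, $a\in M_R\otimes M_m$ and
$\C^R\otimes\C^m$-valued $\psi\in\cH_p$,
\begin{equation}\label{eq:comp}
\bigl\|\bigl(Q_\alpha aQ_\beta-\mathbf 1_{\alpha=\beta}\,\tau(a)Q_\alpha\bigr)\psi\bigr\|
\le CR\,\eps_p\|a\|\|\psi\| ,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
In Steps 1 and 2 we assume $1\le p\le m/10$.

\emph{Step 1: detecting dependence on a column.}
Fix $\alpha$ and consider scalar functions. Let $\sigma_j$ be the operator that
negates column $j$ of $P_\alpha$ in the argument. Let $T_{jl}$ exchange columns
$j$ and $l$, with $T_{jj}:=1$. These are self-adjoint unitaries that preserve
degree. Put
\[
\Delta_j:=\frac{1-\sigma_j}2,\qquad
J_j:=\sum_{l\ne j}T_{jl}\,\frac{1+\sigma_j\sigma_l}2 .
\]
The operator $J_j$ is self-adjoint and commutes with every $\sigma_l$. Let
$N_j$ be its spectral projection for $(-\infty,m/2]$. It also preserves degree
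and commutes with every $\sigma_l$. We claim that, for $h\in\cH_p$,
\begin{gather}
\sum_j\|\Delta_jh\|^2\le p\|h\|^2,\qquad \sum_j\|N_jh\|^2\le8p\|h\|^2,
\label{eq:few}\\
N_jh=0\quad\Longrightarrow\quad\Delta_jh=0\ \text{ and }\
\sum_l\|h-T_{jl}h\|^2\le2p\|h\|^2. \label{eq:inv}
\end{gather}

Split $\cH_p$ into the joint eigenspaces of the $\sigma_j$. Each is spanned by
the monomials that are odd in exactly the columns of some set $U$, where
$|U|\le p$. This gives the first bound in~\eqref{eq:few}. On this eigenspace,
$J_j$ is the sum of the $T_{jl}$ over those $l\ne j$ on the same side of $U$ as
$j$. So $\|J_j\|\le p$ and $N_j=1$ when $j\in U$.

The symmetric group on the complement of $U$ acts on the eigenspace. Each
monomial is fixed by all permutations of the columns it does not involve, and
there are at least $m-p$ such columns. By Young's rule, every irreducible
constituent has a diagram with at least $m-p$ boxes in its first row, and hence
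at most $p$ other boxes. We use two standard facts~\cite{OV96}, in which the
content of a box is its column index minus its row index.
\begin{itemize}
\item In an irreducible representation, the eigenvalues of the sum of all
transpositions that move a given point are the contents of the removable boxes.
\item The sum of all transpositions acts as the sum of the contents of all boxes.
\end{itemize}
By the first fact, for $j\notin U$, every eigenvalue of $J_j$ is either at least
$m-p-1$ or in $[-p,p]$. By the second,
$\sum_{j\notin U}J_j\succeq(m-p)(m-p-1)-2p^2$. Also
$\sum_{j\in U}J_j\succeq-p^2$. Therefore
\[ \frac m2\sum_jN_j\preceq\sum_j(m-J_j)\preceq4pm , \]
which completes~\eqref{eq:few}.

If $N_jh=0$, then $h$ has no component with $j\in U$, so $\Delta_jh=0$. Since
$T_{jl}\sigma_l=\sigma_jT_{jl}$, it follows that
$\ip h{J_jh}=\sum_{l\ne j}\ip h{T_{jl}h}$. Thus
$\sum_l\|h-T_{jl}h\|^2=2\ip h{(m-1-J_j)h}\le2p\|h\|^2$, which
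is~\eqref{eq:inv}.

\emph{Step 2: two estimates.}
Superscripts now indicate the permutation on which an operator acts. Operators
with different superscripts commute. Define a projection $N^\alpha$ on
$\C^m$-valued functions by $(N^\alpha\psi)_j:=N_j^\alpha\psi_j$. For $\alpha>0$
and $\phi,\psi\in\cH_p$, Cauchy--Schwarz and~\eqref{eq:few} give
\begin{equation}\label{eq:flat}
|\ip{N^\alpha\phi}{F_\alpha N^{-\alpha}\psi}|
=\Bigl|\sum_{i,j}(F_\alpha)_{ij}\ip{N_j^{-\alpha}\phi_i}{N_i^\alpha\psi_j}\Bigr|
\le8p\mu\|\phi\|\|\psi\| .
\end{equation}

Next let $a\in M_m$ with $\|a\|\le1$, and put $W:=P_\alpha^\t aP_\beta$. We
show that if $\phi,\psi\in\cH_p$ and $N^\alpha\phi=N^\beta\psi=0$, then
\begin{equation}\label{eq:fresh}
|\ip\phi{W\psi}-\mathbf 1_{\alpha=\beta}\,\tau(a)\ip\phi\psi|
\le6p^{3/2}m^{-1/2}\|\phi\|\|\psi\| .
\end{equation}
Consider a term with $(\alpha,i)\ne(\beta,j)$. The entry $W_{ij}$ is odd under
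both $\sigma_i^\alpha$ and $\sigma_j^\beta$. By~\eqref{eq:inv}, $\phi_i$ is
even under the first and $\psi_j$ is even under the second. Hence
\[
\ip{\phi_i}{W_{ij}\psi_j}=\ip{\Delta_j^\beta\phi_i}{W_{ij}h},
\qquad h:=\Delta_i^\alpha\psi_j ,
\]
and $N_j^\beta h=0$. Because $|W_{ij}|\le1$, for each $l$ we have
\[
\|W_{ij}h\|=\|(T_{jl}^\beta W_{ij})(T_{jl}^\beta h)\|
\le\|(T_{jl}^\beta W_{ij})h\|+\|h-T_{jl}^\beta h\| .
\]
Now $T_{jl}^\beta W_{ij}=W_{il}$ for all but at most one $l$, so
$\sum_l|T_{jl}^\beta W_{ij}|^2\le2$ pointwise. Averaging over $l$ and
using~\eqref{eq:inv} gives $\|W_{ij}h\|\le3\sqrt{p/m}\,\|h\|$.
By~\eqref{eq:few}, all these terms together contribute at most
\[
3\sqrt{p/m}\sum_{i,j}\|\Delta_j^\beta\phi_i\|\|\Delta_i^\alpha\psi_j\|
\le3p\sqrt{p/m}\,\|\phi\|\|\psi\| .
\]
In the remaining terms, $\alpha=\beta$ and $i=j$. For these,
$\ip{\phi_j}{W_{jj}\psi_j}=\ip{T^\alpha_{jl}\phi_j}{W_{ll}T^\alpha_{jl}\psi_j}$
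for every $l$. The average of $W_{ll}$ over $l$ is $\tau(a)$. So
by~\eqref{eq:inv} the term is within $3\sqrt{p/m}\,\|\phi_j\|\|\psi_j\|$ of
$\tau(a)\ip{\phi_j}{\psi_j}$. Summing over $j$ proves~\eqref{eq:fresh}.

\emph{Step 3: the projections.}
For $\alpha>0$, define
\[
Q_\alpha:=P_\alpha(1-N^\alpha)P_\alpha^\t,\qquad
Q_{-\alpha}:=1-\Theta_\alpha^\t Q_\alpha\Theta_\alpha
=P_{-\alpha}F_\alpha^\t N^\alpha F_\alpha P_{-\alpha}^\t .
\]
These are orthogonal projections that raise degree by at most two, and they
satisfy~\eqref{eq:swap} for both signs of $\alpha$.

If $p>m/100$, then~\eqref{eq:comp} is trivial for large $C$, so assume
otherwise. For $\psi\in\cH_p$ and either sign of $\alpha$, write
$Q_\alpha\psi=P_\alpha\chi$. Then $\chi\in\cH_{p+1}$, $\|\chi\|\le\|\psi\|$ and
\[ \|N^\alpha\chi\|\le8(p+1)\mu\|\psi\| . \]
Indeed, the left side vanishes for $\alpha>0$, and~\eqref{eq:flat} bounds it
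for $\alpha<0$. Replace $\chi$ by $(1-N^\alpha)\chi$ and
apply~\eqref{eq:fresh}. For $a\in M_m$, $\psi\in\cH_p$ and
$\phi\in\cH_{p+4}$, we get
\[
|\ip{Q_\alpha\phi}{aQ_\beta\psi}-\mathbf 1_{\alpha=\beta}\,\tau(a)\ip\phi{Q_\alpha\psi}|
\le C\eps_p\|a\|\|\phi\|\|\psi\| .
\]
The function on the left of~\eqref{eq:comp} lies in $\cH_{p+4}$, so this proves
the case $R=1$. For general $R$, apply that case to each $m\times m$ block of
$a$.
\end{proof}

The next two lemmas concern Hermitian matrices of the form
\begin{equation}\label{eq:pencil}
X=a+\sum_\alpha b_\alpha\Theta_\alpha,\qquad
a=a^*\in M_R\otimes M_m,\quad b_{-\alpha}=b_\alpha^*\in M_R,\quad
\|a\|+\sum_\alpha\|b_\alpha\|\le1 .
\end{equation}
Given a real $\lambda\le2$, start from $\Gamma_\alpha^0:=0$ and define, for as
long as $K^s$ is positive definite,
\begin{equation}\label{eq:rec}
\begin{aligned}
K^s&:=\lambda-a-\sum_\alpha\Gamma_\alpha^s, &\qquad
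Z^s&:=\bigl(\tau((K^s)^{-1})\bigr)^{-1},\\
Y_\alpha^s&:=Z^s+\Gamma_{-\alpha}^s, &
\Gamma_\alpha^{s+1}&:=b_\alpha^*(Y_\alpha^s)^{-1}b_\alpha .
\end{aligned}
\end{equation}
Here $s$ is an index, not a power. For $\eta\in(0,1]$, call $\lambda$
\emph{$\eta$-good} if $K^s\succeq\eta$ for $0\le s\le\lceil3R/\eta\rceil$. Let
$\lambda_\eta$ be the infimum of the $\eta$-good numbers, or $2$ if there are
none. Then $\lambda_\eta\in[-1,2]$. This number is deterministic and does not
depend on the $F_\alpha$.

\begin{lemma}\label{lem:upper}
Let $\delta\in(0,1/2)$ and $t:=\ln(m/\delta)$. If
$(\mu t)^{1/3}+(t^3/m)^{1/7}\le\eta\le1$, then $\lmax(X)\le\lambda_\eta+C\eta$
with probability at least $1-\delta$, where $C$ depends only on $R$ and $r$.
\end{lemma}
\begin{proof}
Since $\|X\|\le1$, we may assume that there is an $\eta$-good
$\lambda\le\lambda_\eta+\eta$. For this $\lambda$ and all
$s\le\lceil3R/\eta\rceil$, both $K^s$ and $Z^s$ lie between $\eta$ and $3$, and
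$\sum_\alpha\Gamma_\alpha^s\preceq3$.

We first check that $\Gamma_\alpha^s$ increases with $s$. For $x\in\C^R$, let
$y$ range over the $Rm\times m$ matrices whose $R$ square blocks have
normalized traces $x_1,\dotsc,x_R$. Identify $x$ with $x\otimes I_m$. The
minimum of $\frac1m\tr(y^*K^sy)$ is $x^*Z^sx$, attained at $y=(K^s)^{-1}Z^sx$.
Consequently
\[
x^*Y_\alpha^sx=\min_y\frac1m\tr\Bigl(
y^*\Bigl(\lambda-a-\sum_{\beta\ne-\alpha}\Gamma_\beta^s\Bigr)y
-(y-x)^*\Gamma_{-\alpha}^s(y-x)\Bigr).
\]
So increasing the $\Gamma_\beta^s$ decreases each $Y_\alpha^s$ and increases
each $\Gamma_\alpha^{s+1}$. As $\Gamma_\alpha^1\succeq\Gamma_\alpha^0$,
monotonicity follows by induction. The total trace of the $\Gamma_\alpha^s$ is
at most $3R$, so some $s<\lceil3R/\eta\rceil$ satisfies
$\sum_\alpha\|\Gamma_\alpha^{s+1}-\Gamma_\alpha^s\|\le\eta$. Fix this $s$, and
write $K$ and $Z$ for $K^s$ and $Z^s$.

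By~\eqref{eq:swap}, $\sum_\alpha b_\alpha\Theta_\alpha$ is the sum of
$\sum_\alpha Q_\alpha b_\alpha\Theta_\alpha(1-Q_{-\alpha})$ and its adjoint.
The inequality $2\operatorname{Re}\ip uv\le\ip u{Yu}+\ip v{Y^{-1}v}$, with
$Y=Y_\alpha^s$, gives
\[
\sum_\alpha b_\alpha\Theta_\alpha
\preceq\sum_\alpha\bigl(Y_\alpha^sQ_\alpha+\Gamma_\alpha^{s+1}(1-Q_{-\alpha})\bigr)
\preceq Z\sum_\alpha Q_\alpha+\sum_\alpha\Gamma_\alpha^s+\eta .
\]
That is, $\lambda+\eta-X\succeq K-Z\sum_\alpha Q_\alpha$.

Let $p:=\lceil\ln(Rm/\delta)/\eta\rceil$. The hypothesis implies
$\eps_{4p}\le C\eta^2$. Take a unit vector $\psi\in\cH_{4p}$ and put
$v:=Z\sum_\alpha Q_\alpha\psi$. Since $\tau(ZK^{-1}Z)=Z$ and
$\|ZK^{-1}Z\|\le9/\eta$, the estimate~\eqref{eq:comp} gives
$\ip v{K^{-1}v}\le\ip\psi v+C\eta$. Hence
\[ \ip\psi{K\psi}\ge2\ip\psi v-\ip v{K^{-1}v}\ge\ip\psi v-C\eta . \]
It follows that $0\le\ip\psi{(X+1)\psi}\le\lambda+1+C\eta$. To finish, apply
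Lemma~\ref{lem:mom} to $X+1$ and use $(Rm/\delta)^{1/(2p)}\le1+\eta$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $R$, $r$ and $\eta\in(0,1]$. Then $\Pr[\lmax(X)<\lambda_\eta-3\eta]\to0$ as
$\mu\to0$, uniformly in $m$, $a$, the $b_\alpha$ and the $F_\alpha$.
\end{lemma}
\begin{proof}
The number $\lambda:=\lambda_\eta-\eta$ is not $\eta$-good. Let
$q\le\lceil3R/\eta\rceil$ be the first index at which $K^q\succeq\eta$ fails.
Choose a deterministic unit vector $w$ with $w^*K^qw<\eta$. We build a test
vector by running~\eqref{eq:rec} backwards. Start with $\xi_0:=w$ and
$v_{0,\alpha}:=0$, and define
\[
u_{s,\alpha}:=\Theta_\alpha(\xi_{s-1}-v_{s-1,-\alpha}),\qquad
v_{s,\alpha}:=(Y_\alpha^{q-s})^{-1}b_\alpha u_{s,\alpha},\qquad
\xi_s:=(K^{q-s})^{-1}Z^{q-s}\sum_\alpha v_{s,\alpha}.
\]
The first definition is for $1\le s\le q+1$, and the other two are for
$1\le s\le q$. Put $\xi:=\sum_{s=0}^q\xi_s$.

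We have $b_\alpha\Theta_\alpha\xi_s=b_\alpha u_{s+1,\alpha}
+b_\alpha\Theta_\alpha v_{s,-\alpha}$. For $1\le s\le q$,
\[
b_\alpha u_{s,\alpha}=Y_\alpha^{q-s}v_{s,\alpha},\qquad
b_\alpha\Theta_\alpha v_{s,-\alpha}
=\Gamma_{-\alpha}^{q-s+1}(\xi_{s-1}-v_{s-1,\alpha}).
\]
Substitute these in $(\lambda-X)\xi$, and recall that $\Gamma_\alpha^0=0$. The
terms with a given subscript $s\in\{1,\dotsc,q\}$ add up to
\[
(\lambda-a)\xi_s-\sum_\alpha Y_\alpha^{q-s}v_{s,\alpha}
-\sum_\alpha\Gamma_{-\alpha}^{q-s}(\xi_s-v_{s,\alpha})
=K^{q-s}\xi_s-Z^{q-s}\sum_\alpha v_{s,\alpha}=0 .
\]
What remains is the pointwise identity
\begin{equation}\label{eq:test}
(\lambda-X)\xi=K^qw-\sum_\alpha b_\alpha u_{q+1,\alpha}.
\end{equation}

In the rest of the proof, ``bounded'' means bounded in terms of $R$, $r$ and
$\eta$. The symbol $\approx$ means that the norm of the difference tends to
zero, uniformly, as $\mu\to0$. All the coefficient matrices above are bounded,
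and all the vectors have bounded degree and are pointwise bounded. For bounded
$p$ we have $\eps_p\to0$, because $m^{-1/2}\le\mu$.

A vector has \emph{level $0$} if it equals $Gw$, and \emph{level $s\ge1$} if it
equals $\sum_\alpha G_\alpha u_{s,\alpha}$, for bounded deterministic matrices
$G,G_\alpha$. Thus $\xi_s$ and $v_{s,\alpha}$ have level $s$. Let $h$ be any
bounded scalar polynomial of bounded degree. We prove three statements.

(i) \emph{$Q_\alpha(hGw)\approx0$.} We may assume $Gw\ne0$. Let $\Pi$ be the
rank-one projection onto $Gw$, so that $\|\tau(\Pi)\|\le1/m$. For
$\phi:=Q_\alpha(hGw)$, the estimate~\eqref{eq:comp} gives
$\|\Pi\phi\|^2=\ip\phi{Q_\alpha\Pi Q_\alpha\phi}\approx0$. Hence
$\|\phi\|^2=\ip{hGw}{\Pi\phi}\approx0$.

(ii) \emph{$Q_\alpha(h\xi_s)\approx hv_{s,\alpha}$ and
$Q_\alpha(hu_{s+1,\alpha})\approx hu_{s+1,\alpha}$ for $0\le s\le q$.} For
$s=0$, the first relation is (i). For any $s$, the first relation gives
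$hu_{s+1,\alpha}\approx\Theta_\alpha(1-Q_{-\alpha})(h\xi_s)$, and the second
follows from~\eqref{eq:swap}. The second relation for $s-1$ gives the first
for $s$, by~\eqref{eq:comp} and $\tau((K^{q-s})^{-1}Z^{q-s})=1$.

(iii) \emph{If $x$ has level $s$ and $y$ has level $s'>s$, then
$\ip{hx}y\approx0$.} Moving deterministic matrices onto $x$, we may assume
$y=u_{s',\alpha}$. By (ii), $\ip{hx}y\approx\ip{Q_\alpha(hx)}y$. For $s=0$,
use (i). For $s\ge1$, write $x=\sum_\beta G_\beta u_{s,\beta}$. Then (ii)
and~\eqref{eq:comp} give $Q_\alpha(hx)\approx h\tau(G_\alpha)u_{s,\alpha}$.
Cancelling $\Theta_\alpha$ from both arguments leaves
\[
\ip{hx}y\approx
\ip{h\tau(G_\alpha)(\xi_{s-1}-v_{s-1,-\alpha})}{\ \xi_{s'-1}-v_{s'-1,-\alpha}} .
\]
The levels here are $s-1$ and $s'-1$, so (iii) follows by induction on $s$.

Now take $h:=x^*y$ in (iii). This gives $\E|x^*y|^2\approx0$, so $x^*y\to0$ in
probability whenever $x$ and $y$ have different levels. In particular
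$w^*\xi\to1$, and~\eqref{eq:test} gives $\xi^*(\lambda-X)\xi-w^*K^qw\to0$.
With probability tending to one, therefore, $\xi^*\xi\ge3/4$ and
$\xi^*(\lambda-X)\xi\le3\eta/2$. On this event,
$\lmax(X)\ge\lambda-2\eta$.
\end{proof}

\begin{lemma}\label{lem:lin}
For every $f$ there are an integer $R$ and a nondecreasing, locally Lipschitz
function $\Phi\colon\R\to\R$ with the following property. For every $\bA$, there
are $a$ and $b_\alpha$ as in~\eqref{eq:pencil} such that
$\|f(\Theta,\bA)\|=\Phi(\lmax(X))$ for all orthogonal
$\Theta_1,\dotsc,\Theta_r$. For $\bA\otimes I_\ell$, one may use
$a\otimes I_\ell$ and the same $b_\alpha$.
\end{lemma}
\begin{proof}
Write each member of $\bA$ as the average of two unitaries. Then $f$ takes the
form $g=\sum_ic_i\otimes w_i$, where the $w_i$ are words in unitaries and the
coefficients depend only on $f$. We allow the $c_i$ to be matrices. With
$\hat c_i:=\left(\begin{smallmatrix}0&c_i\\0&0\end{smallmatrix}\right)$, the
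matrix $\hat g:=\sum_i(\hat c_i\otimes w_i+\hat c_i^*\otimes w_i^*)$ has largest
eigenvalue $\|g\|$.

Suppose the longest word has length $q\ge2$. Write $w_i=x_iy_i$, with both
factors shorter than $q$. Put $V:=\sum_i(\hat c_i\hat c_i^*+I)$ and
$\kappa:=\|V\|$. Let $g'$ be the block row formed by the matrices
$\hat c_i\otimes x_i+I\otimes y_i^*$ and one more block
$(\kappa-V)^{1/2}\otimes I$. Then $g'g'^*=\hat g+\kappa$, so
$\|g\|=\|g'\|^2-\kappa$. Pad the coefficients of $g'$ to square matrices and
repeat.

When all words have length at most one, $\hat g$ is a positive multiple,
depending only on $f$, of a matrix of the form~\eqref{eq:pencil}. Let $\Phi$ be
this scaling followed by the maps $x\mapsto\max\{x,0\}^2-\kappa$.
\end{proof}

We remark that~\eqref{eq:haar} gives more than norms. If $f$ takes Hermitian
values, apply it to $\kappa-(f-x)^2$, with $\kappa$ large and $x$ in a finite
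grid. This shows that the Hausdorff distance between the two spectra tends to
zero in probability. By polynomial approximation, \eqref{eq:haar} also extends
to expressions that contain continuous functions of Hermitian subexpressions.
An example is the Nystr\"om residual of the introduction, with $\gamma>0$ and
$m/n$ fixed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $X$ and $\Phi$ from Lemma~\ref{lem:lin}. A Haar matrix $O$ of order $m$
has the same law as $POP'^\t$, and its entries are at most
$C\sqrt{\ln(m)/m}$ with probability tending to one. Conditioning on $O$, we
see that Lemmas~\ref{lem:upper} and~\ref{lem:lower} apply to Haar rotations.

Let $X_\ell$ be the matrix~\eqref{eq:pencil} built from $a\otimes I_\ell$ and
independent Haar rotations of order $m\ell$. Replacing $a$ by $a\otimes I_\ell$
does not change $\lambda_\eta$. So for each fixed $\eta$,
\[
\Pr\bigl[\lambda_\eta-3\eta\le\lmax(X_\ell)\le\lambda_\eta+C\eta\bigr]\to1
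\qquad\text{as }\ell\to\infty .
\]
Any two of these intervals must therefore meet. Hence $\lambda_\eta$ has a limit
$\lambda_*$ as $\eta\to0$, and $|\lambda_\eta-\lambda_*|\le C\eta$. Define
$\nu_f(\bA):=\Phi(\lambda_*)$.

Part (a) follows from Lemma~\ref{lem:upper} with
$\eta=(\mu t)^{1/3}+(t^3/m)^{1/7}$; it is trivial when this number exceeds one.
Part (b) follows from Lemma~\ref{lem:lower}. If $\mu\ln m\to0$, then (a) with
$\delta=1/m$ and (b) show that $\|f(\Theta,\bA)\|-\nu_f(\bA)\to0$ in
probability, uniformly in $\bA$. The same holds for Haar rotations, which
proves~\eqref{eq:haar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $F$ be block diagonal with normalized Walsh--Hadamard blocks of size $L$.
Then $\mu=L^{-1/2}$, and $F$ is a product of $\log_2L$ layers of $m/2$ gates
each. The signed permutations can be absorbed into the outer layers. By
Theorem~\ref{thm:main}, the sequence is Haar-like if $L/\ln^2m\to\infty$. For
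the existence claims, take $L=\min\{2^{D_m},m\}$ in (a), and take $L$ of order
$\ln^2m\,\ln\ln m$ in (b).

Conversely, let $\Theta$ be any Haar-like sequence. Fix $\rho\in(0,10^{-3}]$,
and let $A$ and $B$ be coordinate projections of rank at most $2\rho m$. The
columns of $O$ selected by $B$ have the law of $G(G^\t G)^{-1/2}$, with $G$
Gaussian. The standard bounds on extreme singular values of Gaussian matrices
give
\[ \|AOB\|\le\frac{2\sqrt{2\rho}}{1-\sqrt{2\rho}}+o(1)\le3\sqrt\rho \]
with probability tending to one. Since~\eqref{eq:haar} holds for every sequence
of inputs,
\begin{equation}\label{eq:sub}
\max_{A,B}\ \Pr\bigl[\|A\Theta B\|>4\sqrt\rho\bigr]\to0 .
\end{equation}

Let $s:=\lfloor\ln m/(5\ln(1/\rho))\rfloor$. Call a submatrix \emph{heavy} if it
has at most $s$ rows, at most $s$ columns, and norm above $4\sqrt\rho$. Suppose
every realization of $\Theta$ had at least $\sqrt m$ heavy submatrices with
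pairwise disjoint rows and pairwise disjoint columns. Choose $A$ and $B$
independently, keeping each coordinate independently with probability $\rho$.
Each of these submatrices is then retained with probability at least
$\rho^{2s}\ge m^{-2/5}$, independently of the others. With probability tending
to one, at least one is retained and both ranks are at most $2\rho m$. For large
$m$ this contradicts~\eqref{eq:sub}.

So some realization has a maximal such family with fewer than $\sqrt m$
members. Fix this realization, and delete the rows and columns of the family.
At most $s\sqrt m$ of each are deleted, and no heavy submatrix remains.

For (a), write $\Theta=\Theta'\Theta''$, where each factor has at most
$\lceil D_m/2\rceil$ layers. Each factor then has at most
$h:=2^{\lceil D_m/2\rceil}$ nonzero entries per row and column. Suppose
$h\le\ln^2m$. Since $2sh\sqrt m<m$, there is an $i$ such that $x:=\Theta'e_i$
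vanishes on the deleted rows and $y:=\Theta''^\t e_i$ vanishes on the deleted
columns. Split both supports into at most $\lceil h/s\rceil$ sets of size at
most $s$. Cauchy--Schwarz gives
\[ 1=x^\t\Theta y\le4\sqrt\rho\,\lceil h/s\rceil . \]
Whether or not $h\le\ln^2m$, we conclude that
\[
\liminf_{m\to\infty}\frac h{\ln m}\ge\frac{1/(4\sqrt\rho)-1}{5\ln(1/\rho)} .
\]
Letting $\rho\to0$ shows that $h/\ln m\to\infty$, that is,
$D_m-2\log_2\ln m\to\infty$.

For (b), consider $H(\Theta):=\sum_{i,j}\Theta_{ij}^2\ln(1/\Theta_{ij}^2)$,
which is zero at the identity and invariant under signed permutations. A gate
mixes two rows and preserves their combined squared mass $u_j$ in each column
$j$. Their contribution to $H$ from that column lies between $u_j\ln(1/u_j)$
and $u_j\ln(2/u_j)$. As $\sum_ju_j=2$, a gate increases $H$ by at most $2\ln2$.

In each row of the remaining submatrix, the $s$ largest entries have squared
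mass at most $16\rho$, so every other entry has square at most $1/s$. Hence
\[ H(\Theta)\ge(m-2s\sqrt m-16\rho m)\ln s . \]
The number of gates is thus at least $(1-16\rho-o(1))(m/2)\log_2\ln m$.
Now let $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amm}]
We may assume $\|A\|=\|B\|=1$. Replacing $A$ by $(A^\t A)^{1/2}$, and $B$
likewise, does not change the norm of the error, so we may also assume that both
are $m\times m$. Write $\Theta:=\Theta_1$. Then $SS^\t-I=\Theta G\Theta^\t$,
where $G$ is diagonal, $\tau(G)=0$, and both $\|G\|$ and $\tau(G^2)$ are at
most $m/n$. Let $p:=\lceil20t/\eta\rceil$ and $\gamma:=\eps_{4p}m/n$. The
hypothesis gives $\gamma\le Cc\eta^2$, with $C$ absolute.

Take unit vectors $\phi,\psi\in\cH_{4p}$, and put $x:=\Theta^\t A^\t\phi$ and
$y:=\Theta^\t B^\t\psi$. By~\eqref{eq:swap}, $x=Q_{-1}x+x'$, where
$x':=\Theta^\t\phi'$ and $\phi':=Q_1A^\t\phi$. Split $y=Q_{-1}y+y'$ in the same
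way. Applying~\eqref{eq:comp} to $A^\t A$ gives
\[
\|\phi'\|^2=\ip\phi{A\phi'}\le\|AQ_1\phi'\|
\le\sqrt{k_A/m+C\eps_{4p}}\ \|\phi'\| .
\]
Thus $\frac mn\|x'\|^2\le k_A/n+C\gamma$, and similarly
$\frac mn\|y'\|^2\le k_B/n+C\gamma$. Applying~\eqref{eq:comp} to $G$ and $G^2$
gives
\[
|\ip{Q_{-1}x}{GQ_{-1}y}|\le C\gamma,\qquad
\|GQ_{-1}x\|^2,\ \|GQ_{-1}y\|^2\le\frac mn(1+C\gamma) .
\]
Adding the four terms of $\ip x{Gy}$, we obtain
\[
|\ip\phi{A(SS^\t-I)B^\t\psi}|\le
\sqrt{\frac{k_A}n}+\sqrt{\frac{k_B}n}+\frac{\sqrt{k_Ak_B}}n+C\sqrt\gamma .
\]
The first three terms total at most $3$, and the last is at most $\eta/4$ when
$c$ is small. Apply Lemma~\ref{lem:mom} to the Hermitian dilation of the error.
Since $(2m/\delta)^{1/(2p)}\le1+\eta/10$, the stated bound follows.
\end{proof}

\subsection*{References}
{\def\section*#1{}
}

\end{document}
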